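\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rque}{Remark}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{An improved Lichnerowicz inequality for the whole spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klartag's improved Lichnerowicz inequality and the Kannan--Lov\'asz--Simonovits (KLS) theorem use the covariance of a log-concave measure to bound its spectral gap. We prove a bound of this kind for all eigenvalues. Consider a log-concave measure on $\R^n$ with logarithmic Sobolev constant at most $1/t$, for instance a $t$-uniformly log-concave one, and suppose that at most $d\geq 1$ eigenvalues of its covariance exceed $\sigma^2$. Up to energies of order $(t/\sigma)^{2/3}$, and up to an absolute factor, its eigenvalues dominate those of the $d$-dimensional Gaussian measure with variance $1/t$, for every $n$. For each fixed $d$ this threshold has the optimal order as $t\sigma^2\to0$. In particular, neither Klartag's $\sqrt t/\sigma$ nor the KLS value $\sigma^{-2}$ can replace it. The proof relies on the KLS theorem, and on a dimension-free bound for the number of bisections needed to cut a log-concave measure into needles.
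\end{abstract}

\section{Introduction and main results}

The eigenvalues of an absolutely continuous probability measure $\mu$ on $\R^n$ are the numbers
$$\lambda_k(\mu):=\inf_{\dim F=k+1}\ \sup_{f\in F\setminus\{0\}}\frac{\int|\nabla f|^2d\mu}{\int f^2d\mu},\qquad k\geq0,$$
where $F$ runs over subspaces of $L^2(\mu)$ made of smooth bounded functions with bounded gradient. Thus $\lambda_0=0$, and $1/\lambda_1$ is the Poincar\'e constant. We write $N_\mu(\lambda):=\#\{k\geq0:\lambda_k(\mu)\leq\lambda\}$ for the counting function, and $\sigma_1^2\geq\dots\geq\sigma_n^2$ for the eigenvalues of the covariance matrix of $\mu$. The model case is the centered Gaussian measure $\gamma^d_{1/t}$ on $\R^d$ with covariance $t^{-1}\Id$, for which
$$N_{\gamma^d_{1/t}}(\lambda)=\binom{d+\lfloor\lambda/t\rfloor}{d}.$$
A measure is $t$-log-concave if it has a density $e^{-V}$ with $V-t|\cdot|^2/2$ convex, and log-concave if this holds with $t=0$. Our starting point is the following group of results.

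\begin{thm}[Klartag; E.~Milman; the KLS theorem]\label{thm_known}
Let $\mu$ be a log-concave probability measure on $\R^n$, and let $t>0$.
\begin{enumerate}
\item[(i)] If $\mu$ is $t$-log-concave, then $\lambda_1(\mu)\geq\sqrt t/\sigma_1$ \cite{Kla23}.
\item[(ii)] If $\mu$ is $t$-log-concave, then $\lambda_k(\mu)\geq\lambda_k(\gamma^n_{1/t})$ for all $k$ \cite{Mil18}.
\item[(iii)] $\lambda_1(\mu)\geq1/(C_0\sigma_1^2)$ for an absolute constant $C_0$ \cite{BKL26}.
\end{enumerate}
\end{thm}

The first two statements both contain the Lichnerowicz bound $\lambda_1\geq t$. The third was conjectured in \cite{KLS95} and proved in 2026; besides Bizeul, Klartag and Lehec \cite{BKL26}, proofs were given by Song and Zhang and in \cite{BK26}. Courtade and Fathi \cite{CF24} showed that equality in (i) forces a factor $\gamma^1_{1/t}$, and made this quantitative under a Fisher information bound. Putterman \cite{Put26} generalized (i) in his work on the stability of the (B)-theorem.

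Beyond the spectral gap, the estimates in (ii), and the related ones in \cite{Wan02,BJ17}, do not involve the covariance and degenerate in high dimension. For $k\leq n$, for example, (ii) says only that $\lambda_k\geq t$. Yet if $t\sigma_{d+1}^2$ is small, then $\mu$ can resemble $\gamma^1_{1/t}$ in at most $d$ orthogonal directions. One therefore expects that $n$ can be replaced by $d$ in (ii), up to an energy at which the remaining directions become visible. Statement (i) suggests that this energy is at least $\sqrt t/\sigma_{d+1}$, and statement (iii) suggests $\sigma_{d+1}^{-2}$. Our main result is that the replacement is possible, but that both guesses are wrong.

We need less than uniform convexity. Say that $\mu$ satisfies $\mathrm{LSI}(t)$ if $\Ent_\mu(f^2)\leq\frac2t\int|\nabla f|^2d\mu$ for all smooth $f$. By the Bakry--\'Emery theorem, $t$-log-concave measures satisfy $\mathrm{LSI}(t)$. Throughout, $c$ and $C$ denote positive absolute constants.

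\begin{thm}[Spectral comparison]\label{thm_main}
Let $\mu$ be a log-concave probability measure on $\R^n$ satisfying $\mathrm{LSI}(t)$. For all $1\leq d<n$ and all $k\geq1$,
\begin{equation}\label{eq_main}
\lambda_k(\mu)\geq c\,\min\left\{\lambda_k(\gamma^d_{1/t}),\ \Big(\frac{t}{\sigma_{d+1}}\Big)^{2/3}\right\}.
\end{equation}
\end{thm}

Klartag's bound is the geometric mean of the Lichnerowicz bound $t$ and the KLS bound $\sigma^{-2}$. The threshold in \eqref{eq_main} is their geometric mean with weights $2/3$ and $1/3$, and these weights are the right ones.

\begin{thm}[Optimality]\label{thm_opt}
Let $d\geq1$, and let $t,\sigma,\lambda>0$ satisfy $2(t/\sigma)^{2/3}\leq\lambda\leq\sigma^{-2}$. Put $m=\lfloor\frac12\lambda(\sigma/t)^{2/3}\rfloor$. There is a $t$-log-concave probability measure $\mu$ on $\R^{d+m}$ with $\sigma_{d+1}\leq\sigma$ and
$$N_\mu(100\lambda)\geq2^m\,N_{\gamma^d_{1/t}}(\lambda).$$
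Consequently, even for fixed $d$ and with $c$ depending on $d$, the second term in \eqref{eq_main} cannot be replaced by $t\,\omega(t\sigma_{d+1}^2)$ for any nonincreasing $\omega$ such that $\delta^{1/3}\omega(\delta)\to\infty$ as $\delta\to0$.
\end{thm}

The exponent has a simple origin. A function of energy $\lambda$ can live on a set of measure $e^{-\lambda/t}$. On such a set, a direction of typical width $\sigma$ can have width $\sigma\lambda/t$. That direction is invisible at energy $\lambda$ as long as $\sigma\lambda/t\ll\lambda^{-1/2}$, which is the threshold above.

Between this threshold and the KLS one, the number of eigenvalues is still bounded independently of $n$. Moreover, the KLS threshold is valid at the bottom of the spectrum.

\begin{thm}[Counting up to the KLS threshold]\label{thm_count}
Let $\mu$ be a log-concave probability measure on $\R^n$ satisfying $\mathrm{LSI}(t)$, and let $1\leq d<n$. If $t\leq\lambda\leq c\,\sigma_{d+1}^{-2}$ and $q=\lambda/t$, then
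$$N_\mu(\lambda)\leq\big(Cd\log(2q)+Cq^4\big)^{q}.$$
In particular, $\lambda_k(\mu)\geq c\min\{\lambda_k(\gamma^d_{1/t}),\sigma_{d+1}^{-2}\}$ for $1\leq k\leq2^{\sqrt d}$.
\end{thm}

Testing with affine functions gives $N_\mu(\sigma_n^{-2})\geq n+1$, so no bound independent of $n$ can hold at energy $\sigma_{d+1}^{-2}$. If we allow an error that depends on $d$, we can also identify the low eigenvalues themselves.

\begin{thm}[Stability]\label{thm_stab}
Let $\mu$ be a log-concave probability measure on $\R^n$ satisfying $\mathrm{LSI}(t)$, let $1\leq d<n$, and let $\bar\mu$ be the marginal of $\mu$ on its first $d$ principal axes. For $k\geq1$ and $\lambda=\lambda_k(\mu)$,
$$1\geq\frac{\lambda_k(\mu)}{\lambda_k(\bar\mu)}\geq1-C\Big(\lambda\,\sigma_{d+1}^2\,(d+\lambda/t)^2\Big)^{1/3}.$$
\end{thm}

Theorem \ref{thm_stab} yields Theorem \ref{thm_main} when $d\leq\lambda/t$. For larger $d$, the difficulty is that localizing the measure in its wide directions may widen some narrow ones, which must then be localized in turn. We control this process with a quantitative form of the bisection method of Payne--Weinberger \cite{PW60} and Lov\'asz--Simonovits \cite{LS93,KLS95}. It needs no logarithmic Sobolev inequality.

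\begin{thm}[Needle decomposition]\label{thm_needle}
Let $\mu$ be a log-concave probability measure on $\R^n$, let $\sigma>0$, and put $D=\sum_i\log_+(\sigma_i^2/\sigma^2)$. There is a partition of $\R^n$ into convex sets of measure at least $2^{-32D}$, such that the normalized restriction of $\mu$ to each of them has at most one covariance eigenvalue larger than $C\sigma^2$.
\end{thm}

\begin{rque}
According to the recent preprint \cite{OAI26}, a centered log-concave measure whose one-dimensional marginals are subgaussian with parameter $a$ satisfies $\mathrm{LSI}(c/a^2)$. Combined with that result, which our proofs do not use, \eqref{eq_main} bounds the whole spectrum from below in terms of linear functionals alone.
\end{rque}

\begin{rque}
Our proofs use the KLS theorem, and give nothing new for $k=1$. They also leave open whether the threshold improves as $d$ grows: the examples in Theorem \ref{thm_opt} do not rule out $\min\{\sigma_{d+1}^{-2},\,d\,(t/\sigma_{d+1})^{2/3}\}$ in \eqref{eq_main}.
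\end{rque}

We first prove Theorems \ref{thm_stab} and \ref{thm_needle}, then deduce Theorems \ref{thm_main} and \ref{thm_count}, and end with the examples.

\section{Proofs}

The values of $c$ and $C$ may change from line to line, while $C_0$ is the constant of Theorem \ref{thm_known}. Partitions are understood up to null sets, and $\eta_Q$ is the normalized restriction of a measure $\eta$ to a set $Q$. We assume that $\mu$ is centered with covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, and write points as $z=(x,y)\in\R^d\times\R^{n-d}$.

After a linear change of variables, the KLS theorem states that every log-concave probability measure $\eta$ satisfies
\begin{equation}\label{eq_kls}
\Var_\eta(f)\leq C_0\int\langle\Cov(\eta)\nabla f,\nabla f\rangle d\eta.
\end{equation}
A real log-concave random variable $Y$ with standard deviation $r$ has density at most $1/r$ and exponential tails at scale $r$ (see \cite[Section 5]{LV07}). Hence
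\begin{equation}\label{eq_1d}
\inf_{a\in\R}\E|Y-a|\geq r/4,\qquad\E\exp\big(|Y-\E Y|/(Cr)\big)\leq2.
\end{equation}

We shall also need that, for log-concave $\nu$ and $k\geq1$,
\begin{equation}\label{eq_conv}
\lambda_k(\nu*\gamma_\epsilon)^{-1}\leq\lambda_k(\nu)^{-1}+\epsilon.
\end{equation}
Indeed, any $(k+1)$-dimensional space of test functions contains some $g\neq0$ such that $\tilde g=g*\gamma_\epsilon$ satisfies $\lambda_k(\nu)\int\tilde g^2d\nu\leq\int|\nabla\tilde g|^2d\nu$. The Gaussian Poincar\'e inequality and Jensen's inequality then give $\int g^2d(\nu*\gamma_\epsilon)\leq(\lambda_k(\nu)^{-1}+\epsilon)\int|\nabla g|^2d(\nu*\gamma_\epsilon)$.

Using a fixed space of test functions, we also have $\limsup_{\epsilon\to0}\lambda_k(\nu*\gamma_\epsilon)\leq\lambda_k(\nu)$. So the eigenvalues of $\nu*\gamma_\epsilon$ converge to those of $\nu$. Since $\mu*\gamma_\epsilon$ is log-concave and satisfies $\mathrm{LSI}(t/(1+t\epsilon))$, in Theorems \ref{thm_main}, \ref{thm_count} and \ref{thm_stab} we may assume that $\mu$ has density $e^{-V}$ with $V$ smooth on $\R^n$.

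The logarithmic Sobolev inequality and Rellich's theorem then show that $H^1(\mu)$ embeds compactly in $L^2(\mu)$. The $\lambda_k(\mu)$ are the eigenvalues of $-\cL$, where $\cL=\Delta-\nabla V\cdot\nabla$, and all functions in $H^1(\mu)$ may serve as test functions. Moreover $\sigma_1^{-2}\geq\lambda_1(\mu)\geq t$. We let $P_s=e^{s\cL}$, and quote the following from \cite[Chapters 4 and 5]{BGL14}. The second item is Wang's Harnack inequality \cite{Wan97}.

\begin{prop}\label{prop_classical}
Let $\mu$ be as above, and let $s>0$, $p\geq2$ and $u\geq1$.
\begin{enumerate}
\item[(a)] If $p-1\leq e^{2ts}$, then $\|P_sg\|_p\leq\|g\|_2$.
\item[(b)] For all $z,z'$, we have $|P_sg(z)|^p\leq P_s(|g|^p)(z')\exp\Big(\frac{p|z-z'|^2}{4(p-1)s}\Big)$.
\item[(c)] If $\mu(S)\geq1/2$, then $\mu\big(\dist(\cdot,S)>C\sqrt{u/t}\big)\leq e^{-u}$.
\item[(d)] If $\eta$ is log-concave and $\eta(S)\geq1/2$, then $\eta\big(\dist(\cdot,S)>Cu/\sqrt{\lambda_1(\eta)}\big)\leq e^{-u}$.
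\end{enumerate}
\end{prop}

For $\lambda\geq t$ we always write $q=\lambda/t$, and denote by $F_\lambda$ the span of the eigenfunctions with eigenvalue at most $\lambda$. A function $f\in F_\lambda$ with $\|f\|_2=1$ can be written as $P_sg$, with $g\in F_\lambda$ and $\|g\|_2\leq e^{s\lambda}$. By (a) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_hyper}
\|f\|_p\leq(p-1)^{q/2},\qquad\E\big[f(Z)^2\mathbf 1_B\big]\leq3^q\,\Prob(B)^{1/2},
\end{equation}
where $Z$ has law $\mu$ and $B$ is any event. The last bound is at most $1/16$ when $\Prob(B)\leq e^{-8q}$. Finally, since $\int|x|^2d\mu\leq d/t$, item (c) gives
\begin{equation}\label{eq_ball}
\mu(|x|>R_0)\leq e^{-8q}\qquad\text{for }R_0:=C\sqrt{(d+q)/t}.
\end{equation}

\subsection{Proof of Theorem \ref{thm_stab}}

We observe $x$ through a small Gaussian noise, and show that a function of low energy is almost determined by the observation. Klartag and Putterman \cite{KP23} used such observations to study eigenvalues under Gaussian convolution. The conditional measures are much more convex in $x$ than in $y$, so we first need a Lichnerowicz bound under partial convexity. It comes from the Bochner argument of \cite{Kla23,CF24}.

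\begin{lem}\label{lem_partial}
Let $\eta$ be a probability measure with density $e^{-W(x,y)}$, where $W$ is smooth and $W-s|x|^2/2$ is convex for some $s>0$. If $\Cov_\eta(y)\leq r^2\Id$, then $\Cov_\eta(x)\leq s^{-1}\Id$ and
$$\lambda_1(\eta)\geq s\,(1-4C_0sr^2).$$
\end{lem}

\begin{proof}
By Pr\'ekopa's theorem the law of $x$ is $s$-log-concave, which gives the first claim. For the second, we may multiply the density by $e^{-\epsilon|z|^2}$ and let $\epsilon\to0$ afterwards. So we may assume that $\kappa=\lambda_1(\eta)$ has an eigenfunction $f$, normalized in $L^2(\eta)$. We may also assume $\kappa<s$ and $4C_0sr^2\leq1$.

Put $a=\int|\nabla_xf|^2d\eta$ and $v=(v_x,v_y)=\int\nabla f\,d\eta$. Bochner's formula, followed by the Poincar\'e inequality for $\nabla f$, gives
$$\kappa^2\geq\int\|\nabla^2f\|_{HS}^2d\eta+sa\geq\kappa(\kappa-|v|^2)+sa.$$
We have $|v_x|^2\leq a$, and $|v_y|=\kappa|\int yf\,d\eta|\leq\kappa r$. Therefore $(s-\kappa)a\leq\kappa^3r^2\leq s^3r^2$. On the other hand $\Cov(\eta)\leq2\operatorname{diag}(s^{-1}\Id,r^2\Id)$, so \eqref{eq_kls} gives $1\leq2C_0(a/s+\kappa r^2)$. Hence $a\geq s/(4C_0)$, and $s-\kappa\leq4C_0s^2r^2$.
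\end{proof}

The next lemma bounds the width of the sections of a log-concave density.

\begin{lem}\label{lem_section}
Let $(\Theta,Y)\in\R^d\times\R^m$ have a log-concave density $g$, with $\Cov(Y)\leq\sigma^2\Id$. Put $p(\theta)=\int g(\theta,y)dy$ and $h(\theta)=\log(\sup p/p(\theta))$. Then $\E e^{h(\Theta)/2}\leq2^d$. Moreover, whenever $p(\theta)>0$, the covariance of the density $g(\theta,\cdot)/p(\theta)$ is at most $C\sigma^2(d+h(\theta))^2\,\Id$.
\end{lem}

\begin{proof}
Every log-concave function $u$ on $\R^d$ satisfies
\begin{equation}\label{eq_mid}
u(\theta)^{1/2}\int u^{1/2}\leq\int u\Big(\frac{\theta+\theta'}2\Big)d\theta'=2^d\int u.
\end{equation}
Taking $u=p$ proves the first claim.

Fix a unit vector $e$, and let $\ell(y)=\langle y-\E Y,e\rangle/(C\sigma)$, with $C$ as in \eqref{eq_1d}. The functions $p_\pm(\theta)=\int e^{\pm\ell(y)}g(\theta,y)dy$ are log-concave, have integral at most $2$, and satisfy $p_+p_-\geq p^2$. By Markov's inequality, $p_-(\Theta)\leq4p(\Theta)$ with probability at least $1/2$, and on this event $p_+(\Theta)\geq p(\Theta)/4$. Hence $\int p_+^{1/2}\geq\frac14(\sup p)^{-1/2}$, and \eqref{eq_mid} gives $p_+\leq4^{d+3}\sup p$. The same bound holds for $p_-$, so
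$$\int e^{|\ell(y)|}\,\frac{g(\theta,y)}{p(\theta)}\,dy\leq2\cdot4^{d+3}e^{h(\theta)}.$$
By Jensen's inequality, the mean of $|\ell|$ under $g(\theta,\cdot)/p(\theta)$ is at most $C(d+h(\theta))$. This density is log-concave, so \eqref{eq_1d} bounds the standard deviation of $\ell$ by four times that mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_stab}]
Testing with functions of $x$ gives $\lambda_k(\mu)\leq\lambda_k(\bar\mu)$. For the other bound, define $\epsilon$ by $\epsilon^3=\lambda\sigma_{d+1}^2(d+q)^2$. We may assume that $\epsilon$ is smaller than a suitable absolute constant. Put $s=\lambda/\epsilon$.

Let $Z=(X,Y)$ have law $\mu$, and let $\Theta=X+G/\sqrt s$, where $G$ is an independent standard Gaussian vector. The conditional law $\mu_\theta$ of $Z$ given $\Theta=\theta$ is proportional to $e^{-s|x-\theta|^2/2}\mu$. Let $f\in F_\lambda$ with $\|f\|_2=1$. By Lemmas \ref{lem_partial} and \ref{lem_section},
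$$\Var_{\mu_\theta}(f)\leq\frac1s\int|\nabla f|^2d\mu_\theta+Cs\sigma_{d+1}^2(d+h(\theta))^2\int f^2d\mu_\theta.$$
By \eqref{eq_hyper} and Lemma \ref{lem_section}, $\E[f(Z)^2\mathbf 1_{h(\Theta)>u}]\leq\min\{1,3^q2^{d/2}e^{-u/4}\}$. Integrating in $u$ gives $\E[f(Z)^2(d+h(\Theta))^2]\leq C(d+q)^2$, and therefore
$$\E\Var_{\mu_\Theta}(f)\leq\frac\lambda s+Cs\sigma_{d+1}^2(d+q)^2=\epsilon+C\epsilon^2=:\beta<1.$$

The function $\bar f(\theta)=\int f\,d\mu_\theta$ has gradient $s\Cov_{\mu_\theta}(x,f)$. Since $\Cov_{\mu_\theta}(x)\leq s^{-1}\Id$, we get $|\nabla\bar f(\theta)|^2\leq s\Var_{\mu_\theta}(f)$. Thus
$$\E\bar f(\Theta)^2\geq1-\beta,\qquad\E|\nabla\bar f(\Theta)|^2\leq s\beta.$$
In particular the linear map $f\mapsto\bar f$ is injective on $F_\lambda$, which has dimension at least $k+1$. The law of $\Theta$ is $\bar\mu*\gamma^d_{1/s}$, so \eqref{eq_conv} yields
$$\frac{\lambda}{\lambda_k(\bar\mu)}\geq\lambda\Big(\frac{1-\beta}{s\beta}-\frac1s\Big)=\frac1{1+C\epsilon}-2\epsilon\geq1-(C+2)\epsilon.\qedhere$$
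\end{proof}

\subsection{Proof of Theorem \ref{thm_needle}}

We follow a potential of the covariance matrix that ignores its small eigenvalues. Potentials of the covariance are familiar from stochastic localization \cite{Eld13,Che21,Gua24}, where they are estimated in expectation. Here a bisection across a wide direction lowers the potential on average. As long as there are two wide directions, we can choose the hyperplane so that the potential drops on both sides.

By scaling, we take $\sigma=1$. Put $C_1=2\sqrt{C_0}+1$, define $\alpha$ by $48\alpha C_1^2=1/32$, and let $K=1+1/\alpha$. Let $\psi$ vanish on $(0,1]$ and satisfy
$$\psi'(a)=\frac{\min\{\alpha(a-1)_+,1\}}{a}.$$
We set $\Psi(\eta):=\Tr\psi(\Cov(\eta))$, and record three properties of $\psi$.
\begin{itemize}
\item We have $0\leq\psi\leq\log_+$, and $\psi'(a)=1/a$ for $a\geq K$.
\item The function $\chi=\psi+\alpha\log$ is concave. Indeed, its derivative is continuous, and equals $\alpha/a$, $\alpha$ and $(1+\alpha)/a$ on $(0,1]$, $[1,K]$ and $[K,\infty)$ respectively.
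\item We have $(a\psi'(a))^2\leq4\psi(a)$. On $[1,K]$ this follows from $\psi(a)\geq\alpha(a-1)^2/(2a)$ and $\alpha K\leq2$. Beyond $K$, the left side is constant and $\psi$ increases.
\end{itemize}

\begin{lem}\label{lem_half}
Let $\eta$ be a log-concave probability measure, and let $Q$ be a convex set with $\eta(Q)\geq1/2$. Write $A=\Cov(\eta)$ and $A'=\Cov(\eta_Q)$. Then
$$\Psi(\eta_Q)\leq\Psi(\eta)+\Tr\big(\psi'(A)(A'-A)\big)+\frac1{32}\qquad\text{and}\qquad\sqrt{\Psi(\eta_Q)}\leq\sqrt{\Psi(\eta)}+C_1.$$
\end{lem}

\begin{proof}
The matrix $M=A^{-1/2}A'A^{-1/2}$ is the covariance of $\eta_Q$ in coordinates where $\eta$ is centered with identity covariance. We work in these coordinates to estimate it. The density $\rho=d\eta_Q/d\eta$ satisfies $\rho\leq2$ and $\|\rho-1\|_{L^2(\eta)}\leq1$. For a symmetric matrix $B$, \eqref{eq_kls} gives
$$\Big|\int\langle Bz,z\rangle d\eta_Q-\Tr B\Big|\leq\Var_\eta(\langle Bz,z\rangle)^{1/2}\leq2\sqrt{C_0}\,\|B\|_{HS}.$$
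Likewise the barycenter of $\eta_Q$ has norm at most $1$. Hence $\|M-\Id\|_{HS}\leq C_1$. The one-dimensional marginals of $\eta_Q$ have density at most $2$, so $M\geq\Id/48$. As $a-1-\log a\leq(a-1)^2/a$, it follows that
$$-\log\det M\leq-\Tr(M-\Id)+48C_1^2.$$

By concavity of $A\mapsto\Tr\chi(A)$, we also have $\Tr\chi(A')\leq\Tr\chi(A)+\Tr(\chi'(A)(A'-A))$. Since $\psi=\chi-\alpha\log$, these two estimates give the first claim. The second follows from
$$\Tr\big(\psi'(A)(A'-A)\big)=\Tr\big(A\psi'(A)(M-\Id)\big)\leq2C_1\sqrt{\Psi(\eta)}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_needle}]
Let $\eta$ be a log-concave probability measure whose covariance $A$ has two eigenvalues larger than $K$. Let $e$ be a unit vector in the plane spanned by two corresponding eigenvectors. The median hyperplane orthogonal to $e$ gives a decomposition $\eta=\frac12(\eta_++\eta_-)$, where $\eta_+$ lies on the side to which $e$ points. The difference $\Psi(\eta_+)-\Psi(\eta_-)$ is a continuous odd function of $e$ on a circle, so we can choose $e$ where it vanishes.

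Let $b$ be the barycenter of $\eta_+$ minus that of $\eta$. Then $\frac12(\Cov(\eta_+)+\Cov(\eta_-))=A-b\otimes b$. Also, $\langle b,e\rangle$ is the mean distance from $\langle z,e\rangle$ to its median, so $\langle b,e\rangle^2\geq\langle Ae,e\rangle/16$ by \eqref{eq_1d}. The matrix $\psi'(A)$ is nonnegative and coincides with $A^{-1}$ on our plane, whence
$$\langle\psi'(A)b,b\rangle\geq\frac{\langle b,e\rangle^2}{\langle Ae,e\rangle}\geq\frac1{16}.$$
Averaging the first inequality of Lemma \ref{lem_half} over the two halves, we obtain
$$\Psi(\eta_+)=\Psi(\eta_-)\leq\Psi(\eta)-\frac1{32}.$$

Starting from $\mu$, bisect in this way every piece that has two covariance eigenvalues larger than $K$. Since $\Psi\geq0$, each branch stops after at most $32\Psi(\mu)\leq32D$ bisections. This proves the theorem. For later use, note that each final piece $Q$ satisfies
\begin{equation}\label{eq_needle}
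\mu(Q)\geq2^{-32\Psi(\mu)},\qquad\Psi(\mu_Q)\leq\Psi(\mu).\qedhere
\end{equation}
\end{proof}

This argument used \eqref{eq_kls} only for quadratic forms, a case due to Letwin \cite{Let26}.

\subsection{Proof of Theorem \ref{thm_main}}

We cut each needle into slabs, which gives convex cells on which functions of low energy are nearly constant. We then bound $N_\mu(\lambda)$ by estimating the averages of such functions over a cell. The first step is summarized below, still in the normalization $\sigma=1$.

\begin{prop}\label{prop_round}
Let $\mu$ be a log-concave probability measure on $\R^n$, $n\geq2$, and let $Q_0$ be a convex set of positive measure. There is a countable partition of $Q_0$ into convex cells $Q$ of positive measure, with heights $h(Q)\geq0$, such that
\begin{equation}\label{eq_round1}
\sum_Q\mu(Q)e^{h(Q)/2}\leq2\mu(Q_0),\qquad\|\Cov(\mu_Q)\|_{op}\leq C(1+h(Q))^2.
\end{equation}
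Moreover, with $L(Q):=1+h(Q)+\log(1+\sigma_1)+\log\log(3/\mu(Q))$,
\begin{equation}\label{eq_round2}
\log\frac{\mu(Q_0)}{\mu(Q)}\leq C\big(\Psi(\mu_{Q_0})+L(Q)\big),\qquad\sqrt{\Psi(\mu_Q)}\leq\sqrt{\Psi(\mu_{Q_0})}+CL(Q).
\end{equation}
\end{prop}

\begin{proof}
Apply Theorem \ref{thm_needle} to $\mu_{Q_0}$, and let $Q_1\subset Q_0$ be one of the needles. For a random point with law $\mu_{Q_1}$, let $X$ be its coordinate along a direction of largest variance $r^2$, and let $Y$ collect the orthogonal coordinates. Then $\Cov(Y)\leq K\Id$. Jensen's inequality and the two bounds in \eqref{eq_1d} give $r\leq C\sigma_1\log(2/\mu(Q_1))$.

We apply Lemma \ref{lem_section} with $d=1$ and $\Theta=X-U$, where $U$ is independent and uniform on $[0,1]$. Here $p(\theta)$ is the probability of the slab $\{\theta\leq X\leq\theta+1\}$, and $g(\theta,\cdot)/p(\theta)$ is the density of $Y$ conditioned on that slab. Since $\int pe^{h/2}\leq2$, there is $a\in[0,1)$ such that the sum of $pe^{h/2}$ over $a+\mathbb Z$ is at most $2$. We cut $Q_1$ into the corresponding slabs, and give them the heights $h(a+j)$, $j\in\mathbb Z$. As $X$ has variance at most $1$ on a slab, this proves \eqref{eq_round1}.

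By Chebyshev's inequality, $\sup p\geq1/(6+6r)$. So a slab $Q\subset Q_1$ satisfies
$$\log\frac{\mu(Q_1)}{\mu(Q)}\leq h(Q)+\log(6+6r)\leq CL(Q).$$
We can therefore pass from $Q_1$ to $Q$ through at most $CL(Q)$ nested slabs, each of which has at least half the measure of the previous one. Now \eqref{eq_round2} follows from \eqref{eq_needle} and the second inequality of Lemma \ref{lem_half}.
\end{proof}

The number of cells is too large to bound $N_\mu(\lambda)$ directly. In the spirit of the level-$k$ inequalities of Boolean analysis \cite[Section 9.5]{OD14}, hypercontractivity reduces it to a power of its logarithm.

\begin{lem}\label{lem_count}
Let $\mu$ be log-concave and satisfy $\mathrm{LSI}(t)$, and let $\lambda\geq t$ and $m\geq1$. Suppose that a family of disjoint convex sets covers measure at least $1-e^{-8q}$, and that each member $Q$ satisfies $\mu(Q)\geq e^{-m}$ and $\|\Cov(\mu_Q)\|_{op}\leq1/(4C_0\lambda)$. Then
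$$N_\mu(\lambda)\leq\Big(C+\frac Cq\min\big\{m,\ d+t\sigma_{d+1}^2m^2\big\}\Big)^q.$$
\end{lem}

\begin{proof}
We need a set $\Omega$ with $\mu(\Omega^c)\leq e^{-8q}$, and a radius $R$, such that
\begin{equation}\label{eq_near}
\mu\big(z\in\Omega:\dist(z,S)>R\big)\leq e^{-2m}\qquad\text{whenever }\mu(S)\geq3/4.
\end{equation}
By Proposition \ref{prop_classical}(c), one choice is $\Omega=\R^n$ and $R=C\sqrt{m/t}$. Another is $\Omega=\{|x|\leq R_0\}$ and $R=2R_0+C\sigma_{d+1}m$, with $R_0$ from \eqref{eq_ball}. To check the latter, let $S'$ be the closure of the projection of $S\cap\Omega$ on the $y$ coordinates. It has probability at least $1/2$ under the law of $y$. By the KLS theorem and Proposition \ref{prop_classical}(d), $\dist(y,S')\leq C\sigma_{d+1}m$ outside a set of measure $e^{-2m}$, and \eqref{eq_near} follows. It now suffices to prove $N_\mu(\lambda)\leq(C+CtR^2/q)^q$ for either choice.

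Let $f\in F_\lambda$ with $\|f\|_2=1$, and put $\ell_Q(f)=\int f\mathbf 1_\Omega\,d\mu_Q$. The KLS theorem gives $\sum_Q\mu(Q)\Var_{\mu_Q}(f)\leq1/4$. By \eqref{eq_hyper}, the integral of $f^2$ is at most $1/16$ over the uncovered set, and also over $\Omega^c$. Hence
$$\Big(\sum_Q\mu(Q)\ell_Q(f)^2\Big)^{1/2}\geq\Big(1-\frac1{16}-\frac14\Big)^{1/2}-\frac14\geq\frac12.$$
Squaring and summing over an orthonormal basis of $F_\lambda$, we get
\begin{equation}\label{eq_trace}
N_\mu(\lambda)\leq4\sup_Q\ \sup_{f\in F_\lambda,\ \|f\|_2=1}\ell_Q(f)^2.
\end{equation}

To bound the right side, write $f=P_{1/t}g$ and take $p=2+tR^2/q$. By \eqref{eq_hyper}, $\|g\|_p\leq e^q(p-1)^{q/2}$. The set $S=\{P_{1/t}(|g|^p)\leq4\|g\|_p^p\}$ has measure at least $3/4$. At every point within distance $R$ of $S$, Harnack's inequality gives
$$|f|\leq2\|g\|_p\exp\Big(\frac{tR^2}{4(p-1)}\Big)\leq2e^{5q/4}\Big(1+\frac{tR^2}q\Big)^{q/2}=:B.$$
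By \eqref{eq_near} and the Cauchy--Schwarz inequality, the integral of $|f|$ over the rest of $\Omega$ is at most $e^{-m}\leq\mu(Q)$. So $|\ell_Q(f)|\leq B+1$, and \eqref{eq_trace} completes the proof.
\end{proof}

We also need a lower bound on the Gaussian counting function. For every $A\geq1$ there is a constant $M$, depending only on $A$, such that
\begin{equation}\label{eq_binom}
(Ad/q)^{4q}\leq N_{\gamma^d_{1/t}}(Mqt)\qquad\text{for }1\leq q\leq d.
\end{equation}
To see this, use $\binom{d+j}d\geq\binom di\binom ji\geq(dj/i^2)^i$ with $j=\lfloor Mq\rfloor$ and $i=\min\{d,\lceil4q\rceil\}$. For large $M$, the right side is at least $((M-1)d/(25q))^{4q}$ if $d\geq4q$, and at least $((M-1)/4)^q$ if $d<4q$. In both cases \eqref{eq_binom} follows.

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $\lambda=\lambda_k(\mu)$, so that $q\geq1$. We may assume that $\lambda q^2\sigma_{d+1}^2\leq c_1$ for a small absolute constant $c_1\in(0,1)$, since otherwise $\lambda\geq c_1^{1/3}(t/\sigma_{d+1})^{2/3}$. We must show that $k+1\leq N_{\gamma^d_{1/t}}(C\lambda)$.

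\medskip
\emph{Case $d\leq q$.} For small $c_1$, Theorem \ref{thm_stab} gives $\lambda_k(\bar\mu)\leq2\lambda$. If $\mu$ is $t$-log-concave then so is $\bar\mu$, and Theorem \ref{thm_known}(ii) concludes.

In general $\bar\mu$ is log-concave and satisfies $\mathrm{LSI}(t)$, and we use a standard argument based on Harnack's inequality (compare \cite{Wan02,Mil18}). Let $\Phi$ be the sum of the squares of an orthonormal basis of the space $F_{2\lambda}$ associated with $\bar\mu$. Then $\Phi(x)$ is the largest value of $f(x)^2$ over unit vectors $f$ of that space. Take $s=d/\lambda$ and $r=d/\sqrt\lambda$, write $f=P_sg$, and integrate Proposition \ref{prop_classical}(b), with $p=2$, over the ball $B(x,r)$. This gives
$$\Phi(x)\,\bar\mu(B(x,r))\leq e^{4s\lambda+r^2/(2s)}\leq e^{5d}.$$
By \eqref{eq_hyper} and \eqref{eq_ball}, a ball of radius $C\sqrt{q/t}$ carries at least half of $\int\Phi\,d\bar\mu=N_{\bar\mu}(2\lambda)$. It can be covered by $(Cq/d)^d$ balls of radius $r/2$, and the integral of $\Phi$ over each of these is at most $e^{5d}$. Therefore
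$$k+1\leq N_{\bar\mu}(2\lambda)\leq(Cq/d)^d\leq\binom{d+\lceil Cq\rceil}{d}.$$

\emph{Case $d>q$.} Rescale $\mu$ so that $\lambda q^2=c_1$. Then $\sigma_{d+1}\leq1$ and $\sigma_1^2\leq1/t=q^3/c_1$, so $\Psi(\mu)\leq Cd\log(2q)$. Apply Proposition \ref{prop_round} with $Q_0=\R^n$, and keep the cells of height at most $18q$. By \eqref{eq_round1}, the other cells have total measure at most $2e^{-9q}\leq e^{-8q}$. The cells that we keep have covariance at most $Cq^2\Id$, with $C$ independent of $c_1$, and $Cq^2\leq1/(4C_0\lambda)$ for small $c_1$. By \eqref{eq_round2}, the number $m_Q=\log(1/\mu(Q))$ satisfies
$$m_Q\leq Cd\log(2q)+C\log(2+m_Q).$$
So Lemma \ref{lem_count} applies with $m=Cd\log(2q)$.

If $d\leq q^2$, then $t\sigma_{d+1}^2m^2\leq Cd^2q^{-3}\log^2(2q)\leq Cd$. If $d>q^2$, then $m/q\leq Cd\leq C(d/q)^2$. In both cases $k+1\leq N_\mu(\lambda)\leq(Cd/q)^{2q}$, and \eqref{eq_binom} finishes the proof.
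\end{proof}

\subsection{Proof of Theorem \ref{thm_count}}

At the KLS threshold, only slabs of bounded height are narrow enough for Lemma \ref{lem_count}. We therefore repeat the construction inside the other slabs.

\begin{proof}
Rescale $\mu$ so that $\lambda=c_1$, a small absolute constant. For $c\leq c_1$, the assumption gives $\sigma_{d+1}\leq1$. Also $\sigma_1^2\leq q/c_1$, so $\Psi(\mu)\leq Cd\log(2q)$.

Apply Proposition \ref{prop_round} to $\R^n$. Accept the cells of height at most $4$, discard those of height larger than $24q$, and apply the proposition again to each remaining cell. Continue for $J=\lceil9q\rceil\leq10q$ rounds, and then discard what is left. Whenever a set is subdivided, \eqref{eq_round1} shows that the cells of height larger than $4$ have relative measure at most $2e^{-2}\leq e^{-1}$. The total discarded measure is thus at most
$$e^{-J}+2Je^{-12q}\leq e^{-8q}\big(e^{-q}+20qe^{-4q}\big)\leq e^{-8q}.$$
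Accepted cells have covariance at most $C\,\Id$, and $C\leq1/(4C_0\lambda)$ for small $c_1$.

Let $Q$ be an accepted cell, and let $m_Q=\log(1/\mu(Q))$. The quantity $L(\cdot)$ is at most $L_*:=C(q+\log(2+m_Q))$ for $Q$ and for all the cells containing it. Iterating the second bound in \eqref{eq_round2}, we see that $\Psi\leq C(\Psi(\mu)+q^2L_*^2)$ on these cells. Summing the first bound over at most $J$ rounds gives $m_Q\leq Cq(\Psi(\mu)+q^2L_*^2)$. So $u=m_Q/q$ satisfies
$$u\leq C\big(d\log(2q)+q^4\big)+C\log^4(2+u),$$
and hence $u\leq C(d\log(2q)+q^4)$. Lemma \ref{lem_count} now gives the bound on $N_\mu(\lambda)$.

For the last statement, let $k\leq2^{\sqrt d}$ and $\lambda=\lambda_k(\mu)$. We may assume $\lambda\leq c\,\sigma_{d+1}^{-2}$. If $q\leq\sqrt d$, then $k+1\leq(Cd^2)^q\leq(Cd/q)^{4q}$, and \eqref{eq_binom} gives $\lambda_k(\gamma^d_{1/t})\leq C\lambda$. If $q>\sqrt d$, we use $k+1\leq4^{\sqrt d}$ and apply \eqref{eq_binom} with $\sqrt d$ in place of $q$. This gives $\lambda_k(\gamma^d_{1/t})\leq Ct\sqrt d\leq C\lambda$.
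\end{proof}

\subsection{Proof of Theorem \ref{thm_opt}}

The example is a thin cone carrying an almost exponential weight. Far from the apex its cross-section is wide, and functions supported there still have moderate energy.

\begin{proof}
The assumptions imply $m\geq1$ and $q=\lambda/t\geq1$. Put $b=\sqrt\lambda$, and let $\nu$ be the probability measure with density proportional to $e^{-V}$ on the cone
$$\Big\{(x,y)\in(0,\infty)\times\R^m:\ |y_i|<\frac{\sigma bx}{2m}\text{ for all }i\Big\},\qquad V(x,y)=bx+\frac t2(x^2+|y|^2).$$
It is $t$-log-concave. The density of $x$ is $x^me^{-bx}$ times a nonincreasing function, so $\E(bx)^2\leq(m+1)(m+2)\leq6m^2$. Given $x$, the $y_i$ are independent, symmetric and unimodal. They are therefore uncorrelated, and
$$\E y_i^2\leq\frac13\cdot\frac{\sigma^2\,\E(bx)^2}{4m^2}\leq\sigma^2.$$
It follows that $\mu=\gamma^{d-1}_{1/t}\otimes\nu$ is $t$-log-concave with $\sigma_{d+1}\leq\sigma$.

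The cone contains the box $(b/t,2b/t)\times(-w/2,w/2)^m$, where $w=\sigma\lambda/(tm)$. On this box, $|\nabla V|^2\leq9\lambda+\sigma^2\lambda^2/(4m)\leq10\lambda$. If $u$ is Lipschitz and vanishes outside the box, then $f=e^{V/2}u$ satisfies
$$\int f^2e^{-V}=\int u^2,\qquad\int|\nabla f|^2e^{-V}\leq2\int|\nabla u|^2+5\lambda\int u^2.$$
Take $u$ in the span of the Dirichlet eigenfunctions of the box with index at most $\lfloor q\rfloor+1\leq2q$ in $x$, and index $1$ or $2$ in each $y_i$. Since $m^3\leq\lambda^3\sigma^2/(8t^2)$, their eigenvalues are at most
$$\pi^2\Big(\frac{4q^2t^2}{b^2}+\frac{4m}{w^2}\Big)=\pi^2\Big(4\lambda+\frac{4m^3t^2}{\sigma^2\lambda^2}\Big)\leq\frac92\pi^2\lambda.$$
As $9\pi^2+5<99$, we get $N_\nu(99\lambda)\geq2^m(\lfloor q\rfloor+1)$. Multiplying these functions by the Hermite polynomials of degree at most $q$ in the other $d-1$ variables gives
$$N_\mu(100\lambda)\geq2^m(\lfloor q\rfloor+1)\binom{d-1+\lfloor q\rfloor}{d-1}\geq2^mN_{\gamma^d_{1/t}}(\lambda).$$

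Finally, suppose that for some $d$, \eqref{eq_main} holds with second term $t\,\omega(t\sigma_{d+1}^2)$ and a constant $c'\in(0,1]$. Fix an integer $m\geq1$ and take $\lambda=2m(t/\sigma)^{2/3}$. When $t\sigma^2$ is small enough, we have $\lambda\leq\sigma^{-2}$ and $100\lambda<c't\,\omega(t\sigma^2)$. For the measure just constructed, this implies
$$2^mN_{\gamma^d_{1/t}}(\lambda)\leq N_\mu(100\lambda)\leq N_{\gamma^d_{1/t}}(100\lambda/c')\leq(200/c')^d\,N_{\gamma^d_{1/t}}(\lambda),$$
which is false for large $m$.
\end{proof}

\end{document}
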